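\documentclass[a4paper,12pt]{article}
\usepackage[top=0.75in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\rl}{\underline{\rho}}
\newcommand{\rh}{\overline{\rho}}
\newcommand{\Sl}{\underline{S}}
\newcommand{\Sh}{\overline{S}}

\begin{document}
\title{\LARGE\bf Tight Bounds on the Gain from Competition\\ in Sponsored Search Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Chiu modeled search engines that sell user attention at market-clearing prices to advertisers
with splittable budgets. They gave examples in which competition yields more revenue, or more social
welfare, than a monopoly of the engine with the best technology. We determine how far these examples
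can be improved. Suppose there is one keyword and the best engine has market share $s$. The welfare
gain in a single instance is unbounded. However, if the values are i.i.d.\ and independent of the
budgets and discount factors, competition multiplies expected welfare by at most $2-s$, for any number
of engines and advertisers and any budgets. We construct duopolies that approach this factor. For the
\emph{ex ante} market, where prices clear expected demand, we find under the same independence the
closure of the set of achievable revenue and welfare ratios. In that market competition never wins on
both criteria. Finally, the restriction to one keyword is necessary: with two keywords and $m$
advertisers with i.i.d.\ value vectors, a rival of arbitrarily small share can multiply expected
welfare by $(m-1)/5$, and this order of growth is optimal.
\end{abstract}

\section{Introduction}
A search engine earns its revenue by selling the attention of its users to advertisers. Each advertiser
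has a \emph{value} for a unit of attention and a \emph{budget} that limits its spending. Because of the
budgets, the market-clearing price does not send attention to those who value it most: an advertiser
with a high value and a small budget is crowded out by richer ones.

Liu and Chiu \cite{LC} studied two engines competing in such a market. Engine 1 has the better
technology, and advertiser $i$ discounts the attention of engine 2 by a personal factor
$\rho_i\in[0,1]$. If engine 1 takes over the market, the whole supply is upgraded and sold at one
price. One would expect revenue and welfare to rise. Theorem 4 of \cite{LC} shows that either can fall.
In one example competition earns $5/4$ of the monopoly revenue, and in another it yields $6/5$ of the
monopoly welfare.\footnote{Example 3 of \cite{LC} reports $2.75$ against $2.5$. Engine 1 contributes
$v_1S_1=1$ in that example, so the welfare under competition is in fact $3$.} In the simulations of
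\cite{LC}, where the parameters are drawn independently, monopoly comes out ahead on both criteria.

This leaves several questions for a regulator who examines a merger. How large can the advantage of
competition be? Does it require values that are correlated with the other parameters? Can competition
win on revenue and welfare together? And, as \cite{LC} asks about its own results, what does an
analysis of one keyword say about an engine that sells many?

Let $s$ be the market share of the leading engine. Our contributions are the following.
\begin{itemize}
\item \emph{A tight bound on expected welfare.} With one keyword, the welfare ratio of a single
instance is unbounded, even for two advertisers. We prove that if the values are exchangeable given
the budgets and discount factors, the ratio of expected welfares is at most $2-s$ (Theorem
\ref{theo:main} and Corollary \ref{cor:main}). No large-market or regularity assumption is needed. The
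bound has a sharper form for every range of discount factors, and each form is approached by duopolies
with equal budgets and independent parameters. In the setting of \cite{LC}, where $s\geq 1/2$, the ratio
$6/5$ can thus be raised towards $3/2$ with independent parameters, and no further.
\item \emph{The exact trade-off between revenue and welfare.} In the one-keyword ex ante market with
independent values, let $\alpha$ and $\beta$ be the revenue and the welfare under competition, relative
to monopoly. Over all markets with $s\geq s_0$, the closure of the set of achievable pairs is
\[
s_0\leq\alpha\leq 2-s_0,\qquad s_0\leq\beta\leq(2-\alpha)\max\{1,\alpha\}
\]
(Theorem \ref{theo:region}). In this market, every takeover that lowers welfare is profitable.
\item \emph{A lower bound for two keywords.} For every $s<1$, there are markets with two keywords and
$m$ advertisers with i.i.d.\ value vectors in which the ratio of expected welfares is at least
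$(m-1)/5$. It never exceeds $m$ (Theorem \ref{theo:two}).
\end{itemize}

Section \ref{sec:related} reviews related work and Section \ref{sec:model} sets up the model. Section
\ref{sec:compare} compares competition and monopoly for one keyword, and Section \ref{sec:multi} does so
for several. Section \ref{sec:obs} applies the main bound to the settings simulated in \cite{LC}, and
Section \ref{sec:conclu} concludes.

\section{Related Work}\label{sec:related}
Two lines of research bear on our question. The first studies markets of buyers with budgets. With
splittable budgets, the model of \cite{LC} is a Fisher market with quasi-linear utilities \cite{CYZ},
and its equilibrium is the first-price pacing equilibrium \cite{Borgs,FPPE}. Conitzer et al.\
\cite{FPPE} show that raising a value can lower both revenue and welfare. Together with \cite{LC}, this
is the closest precedent for the effect that we measure. Badanidiyuru \cite{Bad} gives a related example
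in which better predictions lower the revenue of a first-price auction with budgets.

Revenue in these markets is well understood. Equilibrium prices maximize it among anonymous prices
\cite{FGL}. For one good, Abrams \cite{Abrams} showed that a single price earns half as much as personal
prices, and Caragiannis, Ipsen and Skoulakis \cite{CIS} study this comparison for many goods. The upper
bound on revenue in our Theorem \ref{theo:expost} is an easy refinement of Abrams' factor two. Welfare
guarantees, in contrast, are usually stated for \emph{liquid} welfare \cite{DPL}, which caps each
advertiser's contribution at its budget. We use the uncapped welfare of \cite{LC}. Feng and Hartline
\cite{FH} approximate uncapped welfare for i.i.d.\ values, but they consider auctions for a single item
with identical budgets.

The second line concerns market segmentation. Deneckere and McAfee \cite{DM} showed that damaging part
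of the supply can benefit both sellers and buyers. Bergemann, Brooks and Morris \cite{BBM} characterized
the surplus pairs that a monopolist's segmentations can produce, and Theorem \ref{theo:region} is in
their spirit. In our setting the supply is fixed, buyers have budgets, and buyers choose their own
segment.

We know of no earlier bound on the uncapped welfare gain from competition in this model. Our proof lets
advertisers accumulate quantities along a rising price clock, an idea that comes from clinching auctions
\cite{Ausubel,DLN}. Here it serves only as an accounting device.

\section{The Market Model}\label{sec:model}
There are $m$ advertisers. Advertiser $i$ has value $v_i>0$ per unit of attention and budget $B_i>0$.
The total supply is normalized to $1$, and there is one keyword until Section \ref{sec:multi}. As in
\cite{LC}, advertisers report their true parameters and take prices as given. We write
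$y^+=\max\{y,0\}$.

\subsection{The monopoly market}
The monopolist sells the whole supply at the market-clearing price $p_M$, the unique positive number
with
\begin{equation}\label{eq:mono}
\sum_{i:\,v_i>p_M}B_i\;\leq\; p_M\;\leq\sum_{i:\,v_i\geq p_M}B_i .
\end{equation}
It follows that, for $r>0$,
\begin{equation}\label{eq:mono2}
r\leq p_M\quad\Longleftrightarrow\quad \sum_{i:\,v_i\geq r}B_i\geq r .
\end{equation}
Advertiser $i$ receives $x_i=B_i/p_M$ if $v_i>p_M$ and nothing if $v_i<p_M$. Those with $v_i=p_M$ share
the remainder in proportion to their budgets, so that $x_i\leq B_i/p_M$ and $\sum_ix_i=1$. The revenue,
the aggregate utility of advertisers and the social welfare are
\[
R_M=p_M,\qquad U_M=\sum_iB_i\Big(\frac{v_i}{p_M}-1\Big)^+,\qquad SW_M=\sum_iv_ix_i=R_M+U_M .
\]

\subsection{The competitive market}
Engines $e=1,\dots,k$ have positive supplies $S_e$ with sum $1$. In \cite{LC} there are two engines, and
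their supplies result from an earlier competition for users. We take the supplies as given and write
$s=S_1\in(0,1)$. Advertiser $i$ values a unit of engine $e$ at $\rho_{ie}v_i$, where $\rho_{i1}=1$ and
$\rho_{ie}\in[0,1]$. For two engines we write $\rho_i=\rho_{i2}$. An engine that nobody values has price
zero and is left out below. At prices $p_e>0$, the \emph{effective price} of advertiser $i$ is
\[
\pi_i=\min_{e:\,\rho_{ie}>0}\frac{p_e}{\rho_{ie}}\;\leq\; p_1 .
\]

\begin{defn}\label{def:eq}
Prices $p_e>0$ and quantities $q_{ie}\geq0$ form an \emph{equilibrium} if
\begin{enumerate}[(i)]
\item $\sum_iq_{ie}=S_e$ for every engine $e$;
\item $q_{ie}>0$ only if $p_e=\rho_{ie}\pi_i$;
\item the spending $\sum_ep_eq_{ie}$ of advertiser $i$ is at most $B_i$, equals $B_i$ if $v_i>\pi_i$, and
is zero if $v_i<\pi_i$.
\end{enumerate}
\end{defn}

For two engines this is the equilibrium price pair of \cite{LC} with splittable budgets. We use one
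known result: every market with finitely many divisible goods and finitely many buyers with linear
values, quasi-linear utilities and positive budgets has such an equilibrium, and its prices and
utilities are unique \cite{Borgs,FPPE}.

Let $z_i=\sum_e\rho_{ie}q_{ie}$ be the \emph{effective quantity} of advertiser $i$. By (ii) it spends
$\pi_iz_i$, so $z_i\leq B_i/\pi_i$. Also $\sum_iz_i\leq1$. The three criteria under competition are
\begin{equation}\label{eq:criteria}
\begin{gathered}
R_C=\sum_ep_eS_e=\sum_i\pi_iz_i,\qquad U_C=\sum_iB_i\Big(\frac{v_i}{\pi_i}-1\Big)^+,\\
SW_C=\sum_iv_iz_i=R_C+U_C .
\end{gathered}
\end{equation}

The next lemma is a standard monotonicity property (compare \cite{FPPE}). We prove it in the form that
we need.

\begin{lem}\label{lem:compare}
Consider two markets that differ only in values and budgets, with equilibrium prices $p_e$ and $p'_e$.
If $\lambda>0$, and $v_i'\leq\lambda v_i$ and $B_i'\leq\lambda B_i$ for all $i$, then
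$p'_e\leq\lambda p_e$ for all $e$.
\end{lem}
\begin{proof}
Multiplying all values and budgets by $\lambda$ multiplies the prices by $\lambda$, so we may take
$\lambda=1$. Suppose that $\theta=\max_ep'_e/p_e>1$, and let $\mathcal K$ be the set of engines that
attain the maximum. Let $i$ buy from some $e\in\mathcal K$ in the primed market. Then
\[
v_i\geq v_i'\geq\pi_i'=\theta p_e/\rho_{ie}\geq\theta\pi_i>\pi_i ,
\]
so $i$ spends all of $B_i$ in the unprimed market. It spends it within $\mathcal K$, because for
$f\notin\mathcal K$ with $\rho_{if}>0$ we have
$p_f/\rho_{if}>p'_f/(\theta\rho_{if})\geq\pi'_i/\theta\geq\pi_i$. Summing over these advertisers gives
$\sum_{e\in\mathcal K}p_e'S_e\leq\sum_{e\in\mathcal K}p_eS_e$, which contradicts $\theta>1$.
\end{proof}

\subsection{The ex ante market}
When the parameters are random, \cite{LC} uses two procedures. Its simulations solve each realized
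instance and average the outcomes. Its ex ante analysis instead chooses prices that clear the
\emph{expected} demand. We reserve the term \emph{ex ante market} for the second procedure.

Formally, a type $(v,B,\rho)$ is drawn from a distribution in which $v$ and $B$ have finite means and
$v$ is independent of $(B,\rho)$. Quantities are functions of the type, and every sum over advertisers
in the definitions above is replaced by $m$ times an expectation. We write $A=m\cdot E(B)$ for the total
budget. If there are finitely many types, this is an ordinary market with one advertiser for each type,
who holds the expected total budget of that type. In this case the two procedures agree in the limit.

\begin{lem}\label{lem:limit}
Fix $A$ and a finitely supported distribution of $(v,\rho)$. Draw $m$ advertisers from it independently,
each with budget $A/m$. As $m\to\infty$, the expectations of $R_M$, $U_M$, $R_C$ and $U_C$ converge to
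their values in the ex ante market.
\end{lem}
\begin{proof}
Merging advertisers of the same type changes none of the four quantities. The total budget of each type
converges almost surely to its positive ex ante value. Lemma \ref{lem:compare}, applied in both
directions with $\lambda\downarrow1$, shows that the prices converge. This includes the monopoly, which
is the case of one engine. By (\ref{eq:criteria}) the four quantities converge almost surely, and they
are bounded by the largest possible value.
\end{proof}

\section{Comparison of Competition and Monopoly}\label{sec:compare}

\subsection{Ex post case}
We start with the bounds that hold in every instance. The first inequality below is the counterpart of
the price comparison in Theorem 3 of \cite{LC}.

\begin{theo}\label{theo:expost}
In every instance, and in every equilibrium of an ex ante market,
\[
p_M\leq p_1\leq p_M/s,\qquad sR_M\leq R_C\leq(2-s)R_M,\qquad SW_C\geq s\cdot SW_M .
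\]
\end{theo}
\begin{proof}
The argument uses only (\ref{eq:mono}) and Definition \ref{def:eq}, so it covers both cases. If
$p_1<p_M$, every advertiser with $v_i\geq p_M$ has $z_i=B_i/\pi_i\geq B_i/p_1$. Then
$\sum_iz_i\geq p_M/p_1>1$, which is impossible. Hence $p_1\geq p_M$ and $R_C\geq sp_1\geq sR_M$.

If $p_1=p_M$, then $R_C=\sum_i\pi_iz_i\leq p_M$. Suppose that $p_1>p_M$. Advertisers with $\pi_i>p_M$
spend only if $v_i>p_M$, so together they spend at most $p_M$. They include all buyers of engine 1,
whence $sp_1\leq p_M$. The other advertisers obtain an effective quantity of at most $1-s$, at effective
prices of at most $p_M$. So $R_C\leq(2-s)p_M$.

Finally, $sx_i\leq sB_i/p_M\leq B_i/p_1\leq B_i/\pi_i$. The utility $(B_i/\pi_i)(v_i-\pi_i)^+$ of
advertiser $i$ is therefore at least $sx_i(v_i-p_1)$. Summing gives $U_C\geq s\cdot SW_M-sp_1$, and we
add $R_C\geq sp_1$.
\end{proof}

Theorem \ref{theo:expost} has no upper bound on $SW_C/SW_M$, and none exists.

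\begin{expl}\label{ex:unbounded}
Let $0<\varepsilon<1-s$, and take two advertisers with $(v_i,B_i,\rho_i)$ equal to $(1,1,0)$ and
$(1/\varepsilon,\varepsilon,1)$. Under monopoly, $p_M=1$ and $SW_M=2-\varepsilon$. Under competition the
prices are $p_1=1$ and $p_2=\varepsilon/(1-s)$, and advertiser 2 has engine 2 to itself. Thus
$SW_C=s+(1-s)/\varepsilon$, which tends to infinity as $\varepsilon\to0$.
\end{expl}

\subsection{Expected welfare over ex post instances}
In Example \ref{ex:unbounded} the high value belongs to the advertiser with the small budget. We now
assume that budgets and discount factors say nothing about who has which value.

\begin{assumption}\label{as:exch}
\emph{Exchangeable Values:} The values have finite means. Conditional on all budgets and discount
factors, the distribution of $(v_1,\dots,v_m)$ is invariant under permutations.
\end{assumption}

This holds when the values are i.i.d.\ and independent of the other parameters. It also holds when an
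arbitrary list of values is assigned to the advertisers in random order. The budgets and discount
factors may be arbitrary, and may be correlated with each other.

\begin{theo}\label{theo:main}
Suppose that Assumption \ref{as:exch} holds, and that $0\leq\rl\leq\rho_{ie}\leq\rh\leq1$ for all $i$ and
all $e\geq2$. Then, for any number of engines and advertisers,
\begin{equation}\label{eq:main}
E(SW_C)-E(SW_M)\;\leq\;(1-s)\Big[(\rh-\rl)\,E(U_M)-(1-\rh)\,E(R_M)\Big].
\end{equation}
The bound is tight. For all $s\in(0,1)$, $0<\rl\leq\rh\leq1$ and $u>0$, there are duopolies with
$m\to\infty$ i.i.d.\ advertisers, with equal budgets and values independent of discount factors, in which
$E(R_M)\to1$, $E(U_M)\to u$, and the two sides of (\ref{eq:main}) have the same limit.
\end{theo}

\begin{cor}\label{cor:main}
Under Assumption \ref{as:exch}, $E(SW_C)\leq(2-s)E(SW_M)$. The factor $2-s$ is the best possible for
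every $s$.
\end{cor}

The bound in the corollary is (\ref{eq:main}) with $\rl=0$ and $\rh=1$, together with $U_M\leq SW_M$. For
its tightness, take $\rh=1$ and let $\rl\to0$ and $u\to\infty$.

The idea behind (\ref{eq:main}) is that the extra attention that some advertisers obtain under
competition should be worth no more per unit, on average, than the attention sold by the monopolist.
Exchangeability cannot be applied directly, since the extra attention of one advertiser depends on the
values of all the others. We therefore bound it by a \emph{credit} that accumulates along a rising clock.
The credit earned by time $r$ does not depend on how far any value lies above $r$, and this allows us to
exchange two values. We prove (\ref{eq:main}) through three lemmas and then give the matching example.

Fix an instance and put
\[
\Sl=s+(1-s)\rl,\qquad \Sh=s+(1-s)\rh .
\]
For $r>0$, the \emph{market capped at $r$} is the competitive market with values $\min\{v_i,r\}$. Denote
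its prices, effective prices and revenue by $p_e(r)$, $\pi_i(r)$ and $R(r)$. For $\lambda\geq1$ we have
$\min\{v_i,r\}\leq\min\{v_i,\lambda r\}\leq\lambda\min\{v_i,r\}$. By Lemma \ref{lem:compare}, $p_e(r)$ is
therefore non-decreasing and $p_e(r)/r$ is non-increasing. The same holds for $\pi_i(r)$. In particular,
these functions are locally Lipschitz on $(0,\infty)$. Define
\[
g_i(r)=\Big(\ln\frac{r}{\pi_i(r)}\Big)^+,\qquad
c_i(r)=\int_0^{\min\{r,v_i\}}\frac{B_i}{\tau}\,g_i'(\tau)\,d\tau .
\]
The function $g_i$ is non-decreasing and locally Lipschitz. It vanishes for $r<\min\{v_i,B_i\}$, since
otherwise $i$ would exhaust its budget in the capped market while spending $\pi_i(r)z_i<r<B_i$. So the
credit $c_i(r)$ is finite and non-negative, and it is zero for small $r$. By construction,
\begin{equation}\label{eq:local}
c_i(r)\ \mbox{ depends on the values only through }\ \big(\min\{v_l,r\}\big)_{l=1}^m .
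\end{equation}

\begin{lem}\label{lem:credit}
The credits satisfy
\begin{enumerate}[(a)]
\item $c_i(r)\geq B_i\big(1/\pi_i(r)-1/r\big)^+$ for $0<r\leq v_i$;
\item $\sum_ic_i(r)\leq\Sh-R(r)/r$ for all $r>0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\tau\leq r$ be a point where $g_i$ is differentiable. If $g_i(\tau)=0$, then $g_i'(\tau)=0$.
Otherwise $1/\tau=\exp(-g_i(\tau))/\pi_i(\tau)\geq\exp(-g_i(\tau))/\pi_i(r)$. Hence
\begin{align*}
c_i(r)&\geq\frac{B_i}{\pi_i(r)}\int_0^r\exp(-g_i(\tau))\,g_i'(\tau)\,d\tau\\
&=\frac{B_i}{\pi_i(r)}\big(1-\exp(-g_i(r))\big)=B_i\Big(\frac1{\pi_i(r)}-\frac1r\Big)^+ .
\end{align*}

(b) For almost every $\tau$, all of $p_e$, $\pi_i$, $g_i$ and $c_i$ are differentiable at $\tau$, and
$c_i'(\tau)$ equals $B_ig_i'(\tau)/\tau$ if $\tau<v_i$ and zero otherwise. Fix such a $\tau$, and let
$q_{ie}$ be equilibrium quantities of the market capped at $\tau$. Put
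$d_e=\frac{d}{d\tau}\ln(\tau/p_e(\tau))\geq0$. We claim that for every $i$,
\begin{equation}\label{eq:rate}
c_i'(\tau)\leq\frac1\tau\sum_ep_e(\tau)\,q_{ie}\,d_e .
\end{equation}
This is clear if $c_i'(\tau)=0$. Otherwise $\pi_i(\tau)<\tau<v_i$, so that
$\sum_ep_e(\tau)q_{ie}=B_i$. For each $e$ with $q_{ie}>0$, the non-negative function
$r\mapsto\ln\big(p_e(r)/(\rho_{ie}\pi_i(r))\big)$ vanishes at $\tau$, so its derivative there is zero.
Thus $g_i'(\tau)=d_e$ for all these engines, and (\ref{eq:rate}) holds with equality.

Summing (\ref{eq:rate}) over $i$ and using $\sum_iq_{ie}=S_e$, we get
\[
\sum_ic_i'(\tau)\leq\sum_eS_e\frac{p_e(\tau)}{\tau}\,d_e=-\frac{d}{d\tau}\frac{R(\tau)}{\tau}.
\]
So the locally Lipschitz function $\sum_ic_i(\tau)+R(\tau)/\tau$ is non-increasing. For small $\tau$ the
credits vanish. Moreover $R(\tau)\leq\tau\sum_iz_i\leq\tau\Sh$, because no buyer in the capped market has
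an effective price above $\tau$. This proves (b).
\end{proof}

We stop the clock at the monopoly price.

\begin{lem}\label{lem:gain}
In every instance, $\sum_ic_i(p_M)\leq\Sh-\Sl$, and
\[
SW_C-SW_M\leq\sum_i(v_i-p_M)\,c_i(p_M)-(1-\Sh)\,p_M .
\]
\end{lem}
\begin{proof}
Write $\hat p_e$, $\hat\pi_i$ and $\hat R$ for the prices, effective prices and revenue of the market
capped at $p_M$. By (\ref{eq:mono}), this cap does not change the monopoly price, so $\hat p_1\geq p_M$ by
Theorem \ref{theo:expost}. A buyer $i$ of engine 1 in the capped market has
$\hat p_1=\hat\pi_i\leq p_M$, so $\hat p_1=p_M$. For the same buyer,
$\hat p_e\geq\rho_{ie}\hat\pi_i\geq\rl\,p_M$ for all $e\geq2$. Hence $\hat R\geq\Sl\,p_M$, and Lemma
\ref{lem:credit}(b) gives the first claim.

Now let $z_i$ be the effective quantities of the uncapped market. Lemma \ref{lem:compare} gives
$\hat\pi_i\leq\pi_i$, so $z_i\leq B_i/\hat\pi_i$. Also $\sum_i\hat\pi_iz_i\leq\hat R$, because
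$\hat\pi_i\rho_{ie}\leq\hat p_e$. Therefore
\[
SW_C=\sum_i\hat\pi_iz_i+\sum_i(v_i-\hat\pi_i)z_i\leq\hat R+\sum_iB_i\Big(\frac{v_i}{\hat\pi_i}-1\Big)^+ .
\]
Subtracting $SW_M=p_M+U_M$, we get $SW_C-SW_M\leq\hat R-p_M+\sum_i\Delta_i$, where
\[
\Delta_i=B_i\Big(\frac{v_i}{\hat\pi_i}-1\Big)^+-B_i\Big(\frac{v_i}{p_M}-1\Big)^+ .
\]
We bound $\Delta_i$ by Lemma \ref{lem:credit}(a). If $v_i\geq p_M$, then $\hat\pi_i\leq\hat p_1=p_M$ gives
\[
\Delta_i=v_iB_i\Big(\frac1{\hat\pi_i}-\frac1{p_M}\Big)\leq v_ic_i(p_M).
\]
If $v_i<p_M$, then $\pi_i(v_i)\leq\hat\pi_i$ gives
\[
\Delta_i\leq v_iB_i\Big(\frac1{\pi_i(v_i)}-\frac1{v_i}\Big)^+\leq v_ic_i(v_i)=v_ic_i(p_M).
\]
Finally, $\hat R\leq\Sh\,p_M-p_M\sum_ic_i(p_M)$ by Lemma \ref{lem:credit}(b). Adding these bounds gives the
second claim.
\end{proof}

Now fix the budgets, the discount factors and a list of $m$ values. Let $\langle\,\cdot\,\rangle$ denote
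the average over the $m!$ ways of assigning the values to the advertisers. The price $p_M$, the
allocation $x_j$ and the credits all vary with the assignment.

\begin{lem}\label{lem:swap}
For every advertiser $i$, $\ \big\langle v_i\,c_i(p_M)\big\rangle\leq\big\langle SW_M\,c_i(p_M)\big\rangle$.
\end{lem}
\begin{proof}
Since $v_i-SW_M=\sum_{j\neq i}(v_i-v_j)x_j$, it suffices to show for each $j\neq i$ that
\begin{equation}\label{eq:pair}
\big\langle(v_i-v_j)\,x_j\,c_i(p_M)\big\rangle\leq0 .
\end{equation}
Let $r^*=\min\{p_M,v_i,v_j\}$. If $x_j>0$, then $v_j\geq p_M$, so $r^*=\min\{p_M,v_i\}$ and
$c_i(p_M)=c_i(r^*)$. We may therefore replace $c_i(p_M)$ by $c_i(r^*)$ in (\ref{eq:pair}).

Pair each assignment $v$ with the assignment $v'$ in which $i$ and $j$ exchange values. By
(\ref{eq:mono2}), $r^*$ is the largest $r\leq\min\{v_i,v_j\}$ with $\sum_{l:\,v_l\geq r}B_l\geq r$. So
$r^*$ is the same for $v$ and $v'$. The values capped at $r^*$ are also the same, and hence so is
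$c_i(r^*)$, by (\ref{eq:local}). The pair contributes
\[
(v_i-v_j)\,c_i(r^*)\,(x_j-x'_j),
\]
where primes refer to $v'$. By symmetry assume that $v_i>v_j$. It remains to show that $x'_j\geq x_j$,
and for this we may assume that $x_j>0$. Then $r^*=p_M$, and so $p'_M\geq p_M$.

Case (a): $p'_M=p_M$. Since $v'_j=v_i>p_M$, we have $x'_j=B_j/p_M\geq x_j$.

Case (b): $p'_M>p_M$. As $r^*$ is unchanged, $v_j=p_M$. Thus $v'_i<p'_M$ and $x_i'=0\leq x_i$. Any
$l\notin\{i,j\}$ with $x'_l>0$ has $v_l\geq p'_M>p_M$, so $x'_l\leq B_l/p'_M\leq B_l/p_M=x_l$. Both
allocations sum to $1$, and hence $x'_j\geq x_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By Lemmas \ref{lem:gain} and \ref{lem:swap}, and since $SW_M-p_M=U_M\geq0$,
\begin{align*}
\langle SW_C-SW_M\rangle&\leq\Big\langle U_M\sum_ic_i(p_M)\Big\rangle-(1-\Sh)\langle R_M\rangle\\
&\leq(\Sh-\Sl)\langle U_M\rangle-(1-\Sh)\langle R_M\rangle .
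\end{align*}
Here $\Sh-\Sl=(1-s)(\rh-\rl)$ and $1-\Sh=(1-s)(1-\rh)$. Revenue, utility and welfare are at most
$\max_iv_i$, so they are integrable. By Assumption \ref{as:exch}, averaging over assignments does not
change their expectations. This proves (\ref{eq:main}). Tightness follows from Lemma \ref{lem:limit} and
the ex ante market in Example \ref{ex:welfare} below.
\end{proof}

\begin{expl}\label{ex:welfare}
Take two engines, equal budgets and $A=1$. The value is $1+u/s$ with probability $s$, and $1$ otherwise.
Independently, an advertiser is a \emph{brand advertiser} with $\rho=\rh$ with probability
$\theta=(1-s)\rl$. Otherwise it is a \emph{performance advertiser} with $\rho=\rl$. Under monopoly,
$p_M=1$ and $U_M=u$.

Under competition the prices are $p_1=1$ and $p_2=\rl$. Brand advertisers have effective price
$\rl/\rh\leq1$. They spend their total budget $\theta$ on engine 2 and exactly clear it. Performance
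advertisers have effective price $1$ and buy from engine 1. Those with the high value spend
$(1-\theta)s\leq s$. Those with value $1$ are indifferent, and they can buy the rest because
$1-\theta\geq s$. Hence $R_C=\Sl$.

The total effective quantity is $\Sh$, of which the advertisers with the high value receive
$s[(1-\theta)+(1-s)\rh]$. Therefore
\[
SW_C=\Sh+u\big[1+(1-s)(\rh-\rl)\big],
\]
and $SW_C-SW_M=(1-s)\big[(\rh-\rl)u-(1-\rh)\big]$. This is equality in (\ref{eq:main}).
\end{expl}

\subsection{Ex ante case}
In Example \ref{ex:welfare}, a gain in welfare comes with a loss of revenue. We now show that this is
unavoidable in the ex ante market, and we determine the whole trade-off. Let $\alpha=R_C/R_M$ and
$\beta=SW_C/SW_M$.

\begin{theo}\label{theo:region}
Fix $s_0\in(0,1)$, and consider the equilibria of all ex ante markets with any number of engines and with
$s\geq s_0$. The closure of the set of their pairs $(\alpha,\beta)$ is
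\[
\mathcal T=\big\{(\alpha,\beta):\ s_0\leq\alpha\leq2-s_0,\quad
s_0\leq\beta\leq(2-\alpha)\max\{1,\alpha\}\big\}.
\]
Every point of $\mathcal T$ is approached with two engines, equal budgets, two possible values and two
possible discount factors.
\end{theo}

In particular, $\beta>1$ implies $\alpha\leq2-\beta<1$, and $\alpha>1$ implies
$\beta\leq1-(\alpha-1)^2<1$. The proof uses one more family of markets, in which competition can raise the
revenue.

\begin{expl}\label{ex:revenue}
Fix $0<\ell<1<H$, and let $\varepsilon>0$ be small. Take two engines, equal budgets and
$A=1+1/\varepsilon$. The value is $H$ with probability $1/A$, and $\ell$ otherwise. Independently,
$\rho=1$ with probability $\varepsilon$, and $\rho=0$ otherwise. The advertisers with value $H$ have total
budget $1$, so $R_M=1$ and $SW_M=H$.

Under competition, $p_1=\min\{H,(1-\varepsilon)/s\}>1$ and $p_2=\ell$. The advertisers with $\rho=0$ and
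value $H$ buy all of engine 1. Those with $\rho=1$ and value $H$ spend $\varepsilon\leq(1-s)\ell$ on
engine 2. Those with $\rho=1$ and value $\ell$ are indifferent and have total budget $1$, so they can buy
the rest of it. As $\varepsilon\to0$,
\begin{equation}\label{eq:family}
(\alpha,\beta)\to\Big(\min\{sH,1\}+(1-s)\ell,\ \ s+(1-s)\frac{\ell}{H}\Big).
\end{equation}
\end{expl}

\begin{proof}[Proof of Theorem \ref{theo:region}]
We first show that every pair lies in $\mathcal T$. By Theorem \ref{theo:expost}, only the upper bound on
$\beta$ remains. Choose the unit of money so that $p_M=1$. Then $R_C=\alpha$, and by independence
\[
A\cdot\mathrm{Prob}\{v>1\}\leq1\leq A\cdot\mathrm{Prob}\{v\geq1\},\qquad u:=U_M=A\cdot E\big((v-1)^+\big).
\]
The effective price $\pi$ of an advertiser depends only on $\rho$. Let $t$ be $A$ times the expected
fraction of its budget that an advertiser spends, conditional on $(B,\rho)$. Write
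$\widetilde E(X)=E(BX)/E(B)$. Then $\widetilde E(t)=\alpha$, and $\widetilde E(t/\pi)\leq1$ since this is
the total effective quantity.

If $\pi>1$, only values above $1$ spend, so $t\leq1$. If $\pi<1$, all values of at least $1$ spend their
budgets, so $t\geq1$. In every case $(t-1)(1-1/\pi)\leq0$, that is, $1/\pi\leq1+t/\pi-t$. Hence
$\widetilde E(1/\pi)\leq2-\alpha$. An advertiser with effective quantity $z$ contributes
$vz\leq z+(v-1)^+B/\pi$ to the welfare. Using independence again,
\[
SW_C\leq1+u\,\widetilde E(1/\pi)\leq1+u(2-\alpha).
\]
Dividing by $SW_M=1+u$ gives
\[
\beta\leq2-\alpha+\frac{\alpha-1}{1+u}.
\]
For $\alpha\leq1$ this is at most $2-\alpha$. For $\alpha>1$, the inequality
$\alpha=R_C\leq SW_C\leq1+u(2-\alpha)$ rearranges to $1/(1+u)\leq2-\alpha$. So
$\beta\leq\alpha(2-\alpha)$.

For the converse, fix $s\in[s_0,1)$. As $\rl\to0$ in Example \ref{ex:welfare},
\[
(\alpha,\beta)\to\Big(s,\ \frac{s+u}{1+u}+(1-s)\rh\Big).
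\]
Together with (\ref{eq:family}), this shows that the closure contains three segments:
\begin{enumerate}[(i)]
\item $\{s\}\times[s,2-s]$, by varying $u>0$ and $\rh\in(0,1]$ in the last limit;
\item $[s,2-s]\times\{s\}$, by letting $\ell\to0$ with $H\in(1,1/s]$, and $H\to\infty$ with
$\ell\in(0,1)$;
\item $\{2-s\}\times[s,s(2-s)]$, by letting $\ell\to1$ with $H\geq1/s$.
\end{enumerate}
Let $(\alpha,\beta)\in\mathcal T$ be different from $(1,1)$. If $\alpha+\beta\leq2$, it lies on (i) or (ii)
for $s=\min\{\alpha,\beta\}$. Otherwise $\alpha>1$, and it lies on (iii) for $s=2-\alpha$. The point
$(1,1)$ is a limit of the others.
\end{proof}

By Lemma \ref{lem:limit}, these examples carry over to expectations in large finite markets. So the
revenue and welfare bounds of Theorem \ref{theo:expost} are also tight for every $s$, even with
independent parameters.

\section{The Multi-Keyword Market Model}\label{sec:multi}
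Suppose now that there are several keywords, each with its own supply, and that engine $e$ holds the
fraction $S_e$ of each. Advertiser $i$ has one budget and a vector of non-negative values, one for each
keyword. At engine $e$ all of its values are discounted by $\rho_{ie}$. Each pair of a keyword and an engine
has a price.

In equilibrium, a pair that somebody values has a positive price and sells out. An advertiser buys only
pairs with the highest ratio of value to price. It spends its whole budget if this ratio exceeds one, and
nothing if it is below one. The monopolist sells all of the supply, undiscounted, at one
market-clearing price per keyword.

With one keyword, a rival that holds one percent of the market changes expected welfare by at most one
percent under Assumption \ref{as:exch}. With two keywords, no bound in terms of market share is possible.

\begin{theo}\label{theo:two}
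Consider markets with $m\geq2$ advertisers, fixed budgets and discount factors, and i.i.d.\ value vectors
with finite means. For every $s\in(0,1)$ there is such a market, with two engines and two keywords, in
which
\[
E(SW_C)\geq\frac{m-1}{5}\,E(SW_M)>0 .
\]
In every such market, with any number of engines and keywords, $E(SW_C)\leq m\,E(SW_M)$.
\end{theo}
\begin{proof}
For the upper bound, let $V_i$ be the value of the entire undiscounted supply to advertiser $i$. Clearly
$SW_C\leq\sum_iV_i$. Under monopoly, advertiser $i$ can afford the fraction $\lambda_i=B_i/\sum_lB_l$ of
everything, so its utility is at least $\lambda_i(V_i-R_M)$. Hence $SW_M\geq\sum_i\lambda_iV_i$. The $V_i$
have the same mean, and the bound follows.

For the lower bound, let $n=m-1$. Keyword $a$ has supply $1$, and keyword $b$ has supply $K=2n/(1-s)$. Let
$\eta>0$ be small and let $H=\eta^{-2}$. The value vector for $(a,b)$ is $(0,1)$ or $(1,1)$, with
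probability $(1-\eta)/2$ each. With probability $\eta$ it is $(H,0)$, and we then call the advertiser
\emph{special}. There are $n$ \emph{small} advertisers with budget $1/n$ and $\rho=1$. There is one
\emph{large} advertiser with budget $H+K+2$ and $\rho=0$. It never exhausts its budget, since its spending
is at most the value that it receives.

Condition on a given small advertiser $i$ being the only special one. The other vectors are then
independent and uniform on $\{(0,1),(1,1)\}$. We estimate how much of keyword $a$ goes to $i$.

\emph{Monopoly.} The large advertiser has budget left, so each price is at least its value for that
keyword. In particular $p_b\geq1$. If its vector is $(1,1)$, then $p_a\geq1$ and $i$ receives at most $1/n$.
Otherwise, let $N\leq n-1$ be the number of small advertisers with vector $(1,1)$. If $p_a<1$, then they and
$i$ spend their whole budgets on $a$. So $p_a\geq(N+1)/n$ in any case, and $i$ receives at most $1/(N+1)$.
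Since $N$ is binomial with parameters $n-1$ and $1/2$, we have $E(1/(N+1))=2(1-2^{-n})/n$. The expected
quantity of $i$ is therefore at most $(3/2-2^{-n})/n$.

\emph{Competition.} Suppose that the large advertiser has vector $(0,1)$, which happens with probability
$1/2$. Only small advertisers buy from engine 2, so its price for $b$ is at most $1/((1-s)K)=1/(2n)$. A
small advertiser other than $i$ values $a$ no more than $b$. It can therefore buy $a$, at either engine,
only at a price of at most $1/(2n)$. But if $a$ were offered at such a price, $i$ would buy at least two
units of it, which exceeds the supply. So $i$ is the only buyer of $a$, and receives the whole unit.

We now sum over the identity of the special advertiser. Each advertiser is the only special one with
probability $\eta(1-\eta)^n$. When this is the large advertiser, it receives at most one unit of $a$. Two or
more advertisers are special with probability at most $m^2\eta^2$, and advertisers that are not special
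contribute at most $K+1$ to the welfare. Thus
\begin{align*}
E(SW_M)&\leq H\eta(1-\eta)^n\Big(\frac52-2^{-n}\Big)+m^2+K+1,\\
E(SW_C)&\geq H\eta(1-\eta)^n\cdot\frac n2 .
\end{align*}
As $\eta\to0$ we have $H\eta\to\infty$, so the ratio exceeds $n/5$ for small $\eta$.
\end{proof}

The rival helps here by drawing the ordinary small advertisers away to a plentiful keyword. This frees
the scarce keyword at \emph{both} engines, which is why the rival's own share does not limit the gain.

\section{Numerical Results and Observations}\label{sec:obs}
The simulations of \cite{LC} use three settings of the supplies and discount factors. The table evaluates
Theorem \ref{theo:main} for each of them. Its last column is the supremum of $E(SW_C)/E(SW_M)$ over all
one-keyword markets that satisfy Assumption \ref{as:exch} with the given share and range. By the theorem,
this supremum equals $1+(1-s)(\rh-\rl)$.

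\begin{center}
\begin{tabular}{lcccc}
\hline
Setting & $s$ & $[\rl,\rh]$ & Right side of (\ref{eq:main}) & Supremum\\
\hline
Baseline & $0.5$ & $[0.5,0.9]$ & $0.20\,E(U_M)-0.05\,E(R_M)$ & $1.20$\\
Unequal supplies & $0.9$ & $[0.5,0.9]$ & $0.04\,E(U_M)-0.01\,E(R_M)$ & $1.04$\\
Low discount factors & $0.5$ & $[0.1,0.5]$ & $0.20\,E(U_M)-0.25\,E(R_M)$ & $1.20$\\
\hline
\end{tabular}
\end{center}

We make three observations.
\begin{enumerate}[1)]
\item Competition can raise expected welfare only if advertisers keep enough surplus under monopoly. The
ratio $E(U_M)/E(R_M)$ must exceed $1/4$ in the first two settings and $5/4$ in the third. The values in
\cite{LC} lie in $(18,20)$, so this is ruled out once the expected monopoly price reaches $16$.
\item The largest possible gain depends on the \emph{spread} of the discount factors and not on their
level. If all advertisers discount the rival equally, competition cannot raise expected welfare.
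\item Independence of the parameters does not explain why monopoly wins in the simulations. Examples
\ref{ex:welfare} and \ref{ex:revenue} have independent parameters and equal budgets, and they reverse the
ranking for welfare and for revenue respectively.
\end{enumerate}

\section{Conclusion and Future Work}\label{sec:conclu}
We have determined how far competition can outperform monopoly in the model of Liu and Chiu. With one
keyword and exchangeable values, expected revenue and expected welfare under competition lie between $s$
and $2-s$ times their monopoly levels, and all four bounds are tight. In the ex ante market we also
obtained the exact trade-off between the two. With two keywords the welfare gain can grow linearly in the
number of advertisers, so a small market share does not by itself show that an acquisition is harmless.

Several questions remain. The upper boundary in Theorem \ref{theo:region} is proved only for the ex ante
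market, and we have not determined the corresponding region for expectations over finite instances. The
leading constant in Theorem \ref{theo:two} lies between $1/5$ and $1$. Finally, our bounds assume that
advertisers report their true values and budgets, and it is open what becomes of them under strategic
reports.

\end{document}
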